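\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\prog}{prog}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}

\title{On a Trigonometric Hard Instance for\\ Nonconvex Stochastic Optimization with Biased Derivatives}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the cost of finding a point with $\|\nabla F(x)\|\le\delta$ when $F$ is smooth and nonconvex and its derivatives are observed with both noise and bias. Shyam and Bullins (2026) give a tight lower bound for zero-respecting first-order algorithms at accuracy $\delta=(\epsilon+B_1^2)^{1/2}$, where $B_1$ bounds the gradient bias. We prove their theorem from first principles in about a page, for all parameters at which a nontrivial bound is possible. In place of the usual chain of piecewise-defined gates, we use the trigonometric polynomial $\sum_i(2\sin x_{i-1}+\sin x_i)^3$. Each of its partial derivatives is a cosine times a sum of two squares, and its hardness can be read off from this identity. Replacing the cube by a function that is flat at zero also gives their higher-order lower bound.
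\end{abstract}

\section{Introduction}
Let $F:\R^d\to\R$ have an $L_1$-Lipschitz gradient and satisfy $F(0)-\inf F\le\Delta$. We ask how many oracle queries it takes to find a $\delta$-stationary point, meaning a point $x$ with
\[
\|\nabla F(x)\|\le\delta .
\]
With exact gradients the answer is of order $\Delta L_1/\delta^2$ \cite{cdhs1}. Unbiased noise of variance $\sigma_1^2$ adds a term of order $\Delta L_1\sigma_1^2/\delta^4$ \cite{acd1}.

Compressed and gradient-free estimators also carry a systematic error, so that a query returns
\[
\tilde\nabla F(x,z)=\nabla F(x)+\xi_1(x,z)+b_1(x),
\]
with centered noise $\xi_1$ and a bias satisfying $\|b_1(x)\|\le B_1$. Ajalloeian and Stich \cite{as} analyzed stochastic gradient descent in this model. The main theorem of Shyam and Bullins \cite[Theorem 1]{sb} says that their rate is optimal among zero-respecting algorithms.

An unbiased oracle is an admissible biased one, so for small $\delta$ this theorem can also be deduced from \cite{acd1,cdhs1}. Either route leaves the real work to the hard function of Carmon et al.\ \cite{cdhs1} and the lemmas about it. In this paper we replace that function by one whose entire analysis takes a few lines.

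\subsection{Our Main Contributions}
\paragraph{First-Order Lower Bound.}
Theorem~\ref{thm:first} is the first-order theorem of \cite{sb}, without its restrictions $\epsilon<1/4$ and $B_1=O(1)$. The proof rests on the function
\[
G_T(x)=\sum_{i=1}^T(2\sin x_{i-1}+\sin x_i)^3,\qquad x_0=\pi/2 .
\]
There are no auxiliary functions to construct and estimate, no junctions at which to check smoothness, and no special treatment of negative or large coordinates. One instance gives both terms of the bound, and the only probabilistic tool is Markov's inequality.

\paragraph{Higher-Order Lower Bound.}
The same argument gives Theorem~\ref{thm:higher}, which recovers the bound of \cite[Theorem 2]{sb}. The proof of Theorem~\ref{thm:first} does not depend on this extension. We do not address the upper bounds of \cite{sb}.

\subsection{Additional Related Works}
\paragraph{Hard Functions.}
Chains that reveal one coordinate at a time go back to Nesterov \cite{nesterov}. The chain of \cite{cdhs1}, used in \cite{acd2,acd1,sb}, has links
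\begin{equation}\label{eq:old}
\Psi(-x_{i-1})\Phi(-x_i)-\Psi(x_{i-1})\Phi(x_i).
\end{equation}
The gate $\Psi(t)$ is $0$ for $t\le1/2$ and $\exp(1-(2t-1)^{-2})$ otherwise, and the ramp is $\Phi(t)=\sqrt e\int_{-\infty}^te^{-\tau^2/2}d\tau$. The mirrored term handles negative coordinates.

Recent papers make these components more elementary. Liang and Luo \cite{ll} use a quintic spline and $1+\tanh$. Peng, Tang and Jia \cite{ptj} and Yudin and Gasnikov \cite{yg} use piecewise quadratics; in \cite{ptj} the gate has four pieces and the ramp has five. Song and Xu \cite{sx} use products of gates together with a penalty on negative coordinates. A gate-free chain appears in \cite{cdhs2}. It adds to Nesterov's quadratic a separable potential whose derivative, like that of our cube, has a double zero at the origin. Its gradient lower bound requires the study of a whole transition region.

Our function needs no gate, ramp, mirrored term or penalty. From \cite{cdhs1} we keep the idea of inspecting the first small coordinate, where the two adjacent links contribute with the same sign.

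\paragraph{Stochastic Oracles.}
The device of multiplying the next partial derivative by a rescaled Bernoulli variable is due to Arjevani et al.\ \cite{acd1}. It was extended to higher derivatives in \cite{acd2}, whose rescaling we follow. Progress is controlled in \cite{acd1} by a Chernoff bound. The shorter count by Markov's inequality, and a success probability that captures both terms at once, can be found in \cite{sx}. We claim no novelty for these steps, and we prove them in full.

\subsection{Paper Organization}
Section~\ref{sec:setup} fixes the model. Section~\ref{sec:lower} states the two bounds and explains the idea. Complete proofs are in Appendix~\ref{app:proofs}.

\medskip\noindent\textbf{Notation.}
We write $\partial_i$ for $\partial/\partial x_i$ and $\nabla^qF$ for the tensor of $q$th derivatives. Vectors carry the Euclidean norm. For a tensor $A$ of order $q$, $\|A\|$ is the supremum of $|A[v_1,\dots,v_q]|$ over unit vectors. If $A$ is symmetric, the supremum is unchanged by requiring $v_1=\dots=v_q$ \cite{banach}. Constants hidden in $\Omega(\cdot)$ are numerical.

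\section{Setup and Background}\label{sec:setup}
\subsection{Function Class}
The class $\mathcal F_p(\Delta,L_{1:p})$ consists of the $p$ times differentiable functions $F:\R^d\to\R$, in any dimension $d$, such that $F(0)-\inf F\le\Delta$ and $\nabla^qF$ is $L_q$-Lipschitz for $1\le q\le p$.

\subsection{Oracles}
An oracle in $\mathcal O_p(F,\sigma_{1:p},B_{1:p})$ answers a query $x$ by drawing a fresh independent seed $z$. It returns a function value, which will be exact in all our constructions, and the estimates
\[
\tilde\nabla^qF(x,z)=\nabla^qF(x)+\xi_q(x,z)+b_q(x),\qquad 1\le q\le p.
\]
For every $x$ these must satisfy $\E\,\xi_q(x,z)=0$, $\E\|\xi_q(x,z)\|^2\le\sigma_q^2$ and $\|b_q(x)\|\le B_q$.

As in \cite{sb}, algorithms are zero-respecting: they use only coordinates that have appeared in earlier answers (Definition~\ref{def:zr}). We call a function and its oracle \emph{$(\delta,N)$-hard} if, for every such algorithm, with probability at least $1/2$ none of the points produced within $N$ queries is $\delta$-stationary.

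\section{Lower Bounds}\label{sec:lower}
We start with the first-order bound, which matches the rate in \cite{as}.

\begin{theorem}\label{thm:first}
Let $\Delta,L_1,\epsilon>0$ and $\sigma_1,B_1\ge0$, and suppose that $\delta=(\epsilon+B_1^2)^{1/2}$ satisfies $\delta^2<2\Delta L_1$. Then some $F\in\mathcal F_1(\Delta,L_1)$ and some oracle in $\mathcal O_1(F,\sigma_1,B_1)$ are $(\delta,N)$-hard with
\[
N=\Omega\left(\frac{\Delta L_1}{\epsilon+B_1^2}+\frac{\Delta L_1\sigma_1^2}{\epsilon^2+B_1^4}\right).
\]
\end{theorem}

The condition $\delta^2<2\Delta L_1$ is implicit in \cite{sb}, where the chain must have positive length, and it cannot be dropped. Indeed, a gradient step of size $1/L_1$ from the origin lowers $F$ by at least $\|\nabla F(0)\|^2/(2L_1)$. Hence $\|\nabla F(0)\|^2\le2\Delta L_1$, and if the condition fails then the origin is already $\delta$-stationary.

For higher orders we use constants $\lambda_0,\lambda_1,\dots$, defined in \eqref{eq:lambda}, each depending only on its index.

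\begin{theorem}\label{thm:higher}
Let $p\ge2$, $\Delta,L_{1:p},\sigma_{1:p},\delta>0$, $B_{1:p}\ge0$ and $0<s\le\sigma_1$. Put
\[
\beta=\min\left\{\min_{1\le q\le p}\left(\frac{L_q}{2\lambda_{q+1}\delta}\right)^{\frac1q},\ \min_{2\le q\le p}\left(\frac{\max\{\sigma_q,B_q\}}{\lambda_q s}\right)^{\frac1{q-1}}\right\}.
\]
If $\Delta\beta\ge2\lambda_0\delta$, then some $F\in\mathcal F_p(\Delta,L_{1:p})$ and some oracle in $\mathcal O_p(F,\sigma_{1:p},B_{1:p})$ are $(\delta,N)$-hard with $N=\Omega(\Delta s^2\beta/\delta^3)$.
\end{theorem}

Taking $\delta=\epsilon+\max_qB_q$ and $s^2=\sigma_1^2-4\delta^2B_1^2$ gives the bound of \cite[Theorem 2]{sb}; see Remark~\ref{rem:compare}. The condition on $\Delta\beta/\delta$ corresponds, with a different constant, to the assumption in the proof there that the chain has length at least five.

\begin{proof}[Proof Sketch]
With $u_i=2\sin x_{i-1}+\sin x_i$, we have $\partial_iG_T=3\cos x_i\,(u_i^2+2u_{i+1}^2)$. The sines keep each link and its derivatives bounded. The cube produces squares, so neighboring links cannot cancel. The factor $2$ keeps $u_i$ away from zero at the first index where $|\sin x_i|$ is small, and there $|\cos x_i|$ is large. So the gradient is large as long as $x_T=0$.

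After rescaling, the class $\mathcal F_1(\Delta,L_1)$ has room for $T\asymp\Delta L_1/\delta^2$ links. The variance budget lets the oracle withhold each new coordinate for about $1+\sigma_1^2/\delta^2$ queries, and the bound is the product of these two numbers. For higher orders, each derivative of the next link is hidden either by noise or by bias, whichever has the larger budget.
\end{proof}

\section{Conclusion}
The tight first-order lower bound for biased stochastic oracles follows from one derivative identity for a cubic trigonometric polynomial and a count of coin tosses. The higher-order bound needs only a change of the outer function.

Our chain relies on undiscovered coordinates being exactly zero, which suffices for the zero-respecting theorems of \cite{sb}. The gates in \eqref{eq:old} also tolerate small perturbations, and \cite{acd1,cdhs1} use this to treat arbitrary randomized algorithms. We leave open whether a gate-free chain gives an equally short proof in that setting.

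\appendix
\section{Theorems \ref{thm:first} and \ref{thm:higher} Proofs}\label{app:proofs}
\subsection{Preliminaries}
Let $\prog(x)$ be the largest index of a nonzero coordinate of $x\in\R^T$, with $\prog(0)=0$. The support of a vector or symmetric tensor is the set of indices that occur in its nonzero entries. The support of an oracle answer $O(x,z)$ is the union of the supports of its derivative estimates.

\begin{definition}\label{def:zr}
Let $x^{(t)}$ be the point that a possibly randomized algorithm produces after $t$ queries, either as its next query or as its output. Let $z_t$ be the seed of the $t$th query. The algorithm is \emph{zero-respecting} if
\[
\supp x^{(t)}\subseteq\bigcup_{j=1}^t\supp O(x^{(j-1)},z_j)\qquad\text{for all }t\ge0 .
\]
In particular, $x^{(0)}=0$.
\end{definition}

\begin{lemma}\label{lem:count}
Let $F:\R^T\to\R$ satisfy $\|\nabla F(x)\|>\delta$ whenever $x_T=0$. Suppose that $z\sim\mathrm{Bernoulli}(\rho)$ with $\rho>0$, and that $O(x,z)$ is always supported on indices at most $\prog(x)+z$. Then $F$ and $O$ are $(\delta,T/(2\rho))$-hard.
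\end{lemma}

\begin{proof}
By induction, $\prog(x^{(t)})\le z_1+\dots+z_t$. For $n=\lfloor T/(2\rho)\rfloor$, Markov's inequality gives $\Pr(z_1+\dots+z_n\ge T)\le n\rho/T\le1/2$. Outside this event, $x^{(t)}_T=0$ for all $t\le n$.
\end{proof}

\begin{definition}
For $x\in\R^T$, with the convention $x_0=\pi/2$, let
\[
u_i=2\sin x_{i-1}+\sin x_i\quad(1\le i\le T),\qquad G_T(x)=\sum_{i=1}^Tu_i^3 .
\]
\end{definition}

\begin{lemma}\label{lem:chain}
For every $x\in\R^T$:
\begin{enumerate}
\item[(a)] If $x_T=0$, then $\|\nabla G_T(x)\|>1$.
\item[(b)] If $k=\prog(x)<T$, then $|\partial_{k+1}G_T(x)|\le12$, and $\partial_iG_T(x)=0$ for $i>k+1$.
\item[(c)] $G_T(0)-G_T(x)\le35T$ and $\|\nabla^2G_T(x)\|\le243$.
\end{enumerate}
\end{lemma}

\begin{proof}
Setting $u_{T+1}=0$, we have
\begin{equation}\label{eq:grad}
\partial_iG_T(x)=3\cos x_i\,\bigl(u_i^2+2u_{i+1}^2\bigr).
\end{equation}

(a) Since $\sin x_0=1$ and $\sin x_T=0$, there is an $i\ge1$ with $|\sin x_{i-1}|>1/\sqrt2\ge|\sin x_i|$. Then $|u_i|$ and $|\cos x_i|$ are both at least $1/\sqrt2$, so $|\partial_iG_T(x)|\ge3/(2\sqrt2)>1$.

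(b) Here $|u_{k+1}|\le2$, and $u_i=0$ for $i>k+1$. Substitute these in \eqref{eq:grad}.

(c) We have $G_T(0)=8$, and $|u_i|\le3$ gives $G_T\ge-27T$. By \eqref{eq:grad}, the Hessian is tridiagonal, with
\begin{align*}
|\partial_i^2G_T|&\le3(u_i^2+2u_{i+1}^2)+6|u_i|+24|u_{i+1}|\le171,\\
|\partial_i\partial_{i+1}G_T|&\le12|u_{i+1}|\le36 .
\end{align*}
The norm of a symmetric matrix is at most its largest absolute row sum, which here is at most $171+2\cdot36=243$.
\end{proof}

\subsection{Theorem \ref{thm:first} Proof}
\begin{proof}
Let $R=\Delta L_1/(8505\,\delta^2)$, where $8505=35\cdot243$. Suppose first that $R\ge1$, and set
\[
T=\lfloor R\rfloor,\qquad\beta=\frac{L_1}{243\,\delta},\qquad F(x)=\frac\delta\beta\,G_T(\beta x).
\]
Lemma~\ref{lem:chain}(c) gives $F\in\mathcal F_1(\Delta,L_1)$. Since $\nabla F(x)=\delta\,\nabla G_T(\beta x)$, part (a) gives $\|\nabla F(x)\|>\delta$ whenever $x_T=0$.

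Let $z\sim\mathrm{Bernoulli}(\rho)$, where $1/\rho=1+\sigma_1^2/(12\delta)^2$. The oracle returns $\nabla F(x)$ with coordinate $\prog(x)+1$, if there is one, multiplied by $z/\rho$. Its bias is zero. By part (b), its variance is at most
\[
(12\delta)^2\,\E(z/\rho-1)^2=(12\delta)^2(1/\rho-1)=\sigma_1^2,
\]
so it belongs to $\mathcal O_1(F,\sigma_1,B_1)$. Also by (b), its answer is supported on indices at most $\prog(x)+z$. Lemma~\ref{lem:count} now gives $(\delta,N)$-hardness with
\[
N=\frac T{2\rho}\ge\frac R4\left(1+\frac{\sigma_1^2}{(12\delta)^2}\right)=\Omega\left(\frac{\Delta L_1}{\delta^2}+\frac{\Delta L_1\sigma_1^2}{\delta^4}\right).
\]
This is the stated bound, because $\delta^2=\epsilon+B_1^2$ and $\delta^4\le2(\epsilon^2+B_1^4)$.

If $R<1$, take $T=1$ and $F(x)=\frac12L_1x^2-\sqrt{2\Delta L_1}\,x$, which lies in $\mathcal F_1(\Delta,L_1)$. Then $\delta<|F'(0)|<131\delta$, and the preceding paragraph applies with $131$ in place of $12$.
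\end{proof}

\subsection{Theorem \ref{thm:higher} Proof}
We replace the cube by $h(u)=u\,e^{3-1/u^2}$, with $h(0)=0$. This function is smooth, and all its derivatives vanish at $0$. Define
\begin{equation}\label{eq:lambda}
f(a,b)=h(2\sin a+\sin b),\qquad\lambda_q=\sup_{\R^2}\|\nabla^qf\|\quad(q\ge0).
\end{equation}
Each $\lambda_q$ is finite by periodicity and positive because $f$ is not a polynomial. Also $\lambda_1\ge h'(2)>1$.

\begin{proof}
\emph{The function.} Let $f_i(x)=h(u_i)=f(x_{i-1},x_i)$ and $H=\sum_{i=1}^Tf_i$. Identity \eqref{eq:grad} becomes
\[
\partial_iH(x)=\cos x_i\,\bigl(h'(u_i)+2h'(u_{i+1})\bigr).
\]
The derivative $h'(u)=(1+2/u^2)e^{3-1/u^2}$ is nonnegative, and it is at least $e$ when $u^2\ge1/2$. So if $x_T=0$, the index chosen in Lemma~\ref{lem:chain}(a) gives $\|\nabla H(x)\|\ge e/\sqrt2>1$.

Next, $|H|\le\lambda_0T$. For $q\ge1$ and a unit vector $v$, with $v_0=0$,
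\[
|\nabla^{q+1}H(x)[v,\dots,v]|\le\lambda_{q+1}\sum_{i=1}^T(v_{i-1}^2+v_i^2)^{(q+1)/2}\le2\lambda_{q+1}.
\]
Now set
\[
T=\left\lfloor\frac{\Delta\beta}{2\lambda_0\delta}\right\rfloor\ge1,\qquad F_i(x)=\frac\delta\beta f_i(\beta x),\qquad F=\sum_{i=1}^TF_i .
\]
Then $F(0)-\inf F\le\Delta$ and $\|\nabla^{q+1}F\|\le2\lambda_{q+1}\delta\beta^q\le L_q$ for $1\le q\le p$, so $F\in\mathcal F_p(\Delta,L_{1:p})$. Moreover, $\|\nabla F(x)\|>\delta$ whenever $x_T=0$.

\emph{The oracle.} Let $k=\prog(x)$ and $F_{T+1}=0$. Since $h$ is flat at $0$, all derivatives of $F_i$ vanish at $x$ for $i>k+1$. With $z\sim\mathrm{Bernoulli}(\rho)$ and weights $w_q$ specified below, the oracle returns
\[
\tilde\nabla^qF(x,z)=\sum_{i\le k}\nabla^qF_i(x)+w_q\nabla^qF_{k+1}(x).
\]
Its error is $(w_q-1)\nabla^qF_{k+1}(x)$, where
\[
\|\nabla F_{k+1}\|\le\lambda_1\delta,\qquad\|\nabla^qF_{k+1}\|\le\lambda_q\delta\beta^{q-1}\le\frac\delta s\max\{\sigma_q,B_q\}\quad(2\le q\le p).
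\]
If $s\le\delta$, use the exact oracle, with $\rho=1$ and every $w_q=z=1$. If $s>\delta$, let $1/\rho=1+s^2/(\lambda_1\delta)^2$ and choose the weights as follows.
\begin{itemize}
\item For $q=1$, take $w_1=z/\rho$. The bias is zero and the variance is at most $s^2\le\sigma_1^2$.
\item For $q\ge2$ with $\sigma_q\ge B_q$, take $w_q=z/\rho$. The bias is zero and the variance is at most $\sigma_q^2/\lambda_1^2\le\sigma_q^2$.
\item For $q\ge2$ with $\sigma_q<B_q$, take $w_q=0$. There is no noise, and the bias is at most $\delta B_q/s\le B_q$.
\end{itemize}
In both cases the oracle is admissible, its answer is supported on indices at most $k+z$, and $1/\rho\ge s^2/(\lambda_1\delta)^2$. Lemma~\ref{lem:count} gives $(\delta,N)$-hardness with
\[
N=\frac T{2\rho}\ge\frac{\Delta s^2\beta}{8\lambda_0\lambda_1^2\delta^3}.\qedhere
\]
\end{proof}

\begin{remark}[Comparison with \cite{sb}]\label{rem:compare}
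Let $\delta=\epsilon+\max_qB_q$ and $s^2=\sigma_1^2-4\delta^2B_1^2$. We may assume that the latter is positive, since otherwise \cite[Theorem 2]{sb} is vacuous. The bound stated there is $\Omega(\Delta s^2\beta'/\delta^3)$, where $\beta'$ is a minimum over a list that includes
\[
\left(\frac{L_q}{2\ell_q\delta}\right)^{\frac1q}\quad(1\le q\le p),\qquad
\left(\frac{\ell_0^2(\sigma_q^2+B_q^2)}{2\ell_{q-1}^2(s^2+B_1^2)}\right)^{\frac1{2(q-1)}}\quad(2\le q\le p).
\]
Here $\ell_0$ is a numerical constant. For $q\ge1$, $\ell_q$ is a Lipschitz constant for the $q$th derivative of the chain \eqref{eq:old}, valid for all lengths. Since
\[
\frac{\sigma_q^2+B_q^2}{2(s^2+B_1^2)}\le\frac{\max\{\sigma_q,B_q\}^2}{s^2},
\]
we have $\beta\ge c\beta'$ for some $c>0$ depending at most on $p$.
\end{remark}

\begin{remark}[Uniformity in $p$]
The constant $c$ can be taken to be numerical. For this it suffices to show that $\lambda_n\le C^n\ell_{n-1}$ for all $n\ge2$ and a numerical $C$.

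Let $u(t)$ be the restriction of $2\sin a+\sin b$ to a unit-speed line, and put $r=|u(0)|\le3$. If $r=0$, all derivatives of $h\circ u$ vanish at $0$. Otherwise, on the complex disc $|t|\le r/10$ we have $|u'|\le3\cosh1<5$. Thus $|u(t)-u(0)|\le r/2$, which implies $\operatorname{Re}\,u(t)^{-2}\ge2/(9r^2)$. Cauchy's estimate then gives
\[
\lambda_n\le\sup_{r>0}\,91\,n!\,(10/r)^ne^{-2/(9r^2)}\le91\cdot10^n\,n!\,n^{n/2}.
\]
On the other hand, at the points $(0,\frac12+t,0,\dots,0)$ with $t>0$, the chain \eqref{eq:old} equals a constant minus $\Phi(0)e^{1-1/(4t^2)}$. This is flat at $t=0$, so Taylor's theorem with $t=n^{-1/2}$ gives $\ell_{n-1}\ge e^{-n/4}\,n!\,n^{n/2}$. The two estimates prove the claim.
\end{remark}

\end{document}
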